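# The price of not evaluating the objective: nearly tight deterministic bounds for smooth star-convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some interior point filter methods judge trial points by feasibility, centrality and optimality residuals alone, and never evaluate the objective. We determine what this costs on star-convex objectives with $L$-Lipschitz gradient whose centre is within distance $D$ of the starting point. Suppose that a deterministic method obtains all derivatives at $N$ points, in dimension at least $25N$, but obtains objective values at only $P$ of them. Up to logarithmic factors, its worst-case error is at least $LD^2/(N(P+1))$ and its worst-case gradient norm is at least $LD/(N\sqrt{P+1})$. Both bounds are attained, up to such factors, for $P=0$ and for $P=N$. Thus gradient descent is nearly optimal among deterministic methods that use no objective values, while methods that use them can reach a given error with about the square root of its number of evaluations.

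**Keywords:** nonlinear programming, filter method, objective-function-free optimization, oracle complexity, star-convexity

**PACS:** 02.60.Pn

## INTRODUCTION

This paper asks how much an optimization method loses if it does not evaluate the objective function. We consider the problem

$$\min_{x\in R^n} F(x)\quad\text{s.t.}\quad h(x)\ge 0, \tag{1}$$

where $F:R^n\to R$ and $h:R^n\to R^m$ are smooth. The unconstrained case $m=0$ is included.

The filters of Fletcher and Leyffer [1] and of Wächter and Biegler [2] compare objective or barrier values. Costa and Fernandes [3], like Ulbrich, Ulbrich and Vicente [4], build the filter from residuals of the optimality conditions instead. In the method of [3], $F$ enters only through its derivatives.

The main complexity results suggest that this costs nothing. Nesterov's optimal method for convex problems [5] can be run with gradients only. So can gradient descent, which is optimal for general smooth problems [6]. Higher-order regularization methods also keep their rates without objective values [7]. Objective values are known to help deterministic methods in one dimension [8] and for the Goldstein stationarity of nonsmooth optimization [9].

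We prove that the loss is nearly quadratic for the star-convex functions of Nesterov and Polyak [10]. On this class Hinder, Sidford and Sohoni [11] obtain the accelerated rate $N^{-2}$, up to logarithms, with a line search on objective values. Wang and Wibisono [12] replace that search by randomization. We show that in high dimension no deterministic method can do without it: derivatives alone give essentially $N^{-1}$, and the accelerated rate requires objective values at a fraction $1/\mathrm{polylog}(N)$ of all points.

The lower bound previously known for this class is of order $N^{-2}$ [11]. Acceleration is impossible under the restricted secant inequality with an upper error bound [13], but that class does not require a Lipschitz gradient. We know of no earlier example in which objective values improve the dimension-independent rate for the error or the gradient norm of a smooth function.

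Two ingredients of the proof are borrowed. The adaptive choice of orthogonal directions goes back to Nemirovski and Yudin [14] and is used as in [6]. Changing the height of a function between sampled points is the device of [8, 9]. The new ingredient is a binary tree of such hidden changes, at all scales, that preserves star-convexity.

## METHODS WITH FEW OBJECTIVE VALUES

This section describes the problems and methods covered. Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences. Smooth means $C^\infty$, and "near $z$" means on a neighbourhood of $z$. The starting point is $x_1=0$, and we use the following assumptions.

**A1** *The gradient of $F$ is $L$-Lipschitz on $R^n$.*

**A2** *$F$ has a global minimizer $x^*$, its centre, with $\|x^*\|\le D$ and $F(x)-F(x^*)\le\nabla F(x)^T(x-x^*)$ for all $x$.*

**A3** *The components of $h$ are concave, and $h(x)\ge0$ whenever $\|x\|\le D$.*

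Under A2 and A3 the point $x^*$ solves (1). We call $F$ *$\eta$-strongly star-convex* if A2 holds with $\frac\eta2\|x-x^*\|^2$ added to the left-hand side.

A deterministic method knows $n$, $L$, $D$ and $h$, and also $\eta$ when this is specified. It selects each point $x_k$ as a function of the answers received so far. It is then given the germ of $\nabla F$ at $x_k$, and hence all derivatives of $F$ there. After that it may ask for $F(x_k)$.

An *$(N,P)$-method* selects $N$ points and asks for at most $P\le N$ values. Its output and all its trial points are counted among the $N$ points. The first $N$ evaluations of the method of [3] form an $(N,0)$-method, whatever constants, Hessian approximations and restoration steps are used. The same holds for momentum methods with fixed coefficients and for quasi-Newton methods with line searches based on derivatives.

Let $w>0$ be the slacks, $y\ge0$ the multipliers and $\mu>0$ the barrier parameter. Let $A$ be the Jacobian of $h$, $W=\mathrm{diag}(w_i)$ and $e$ the vector of ones. The filter entries of [3] are

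$$\theta_{feas}=\|w-h(x)\|,\qquad \theta_c=\|\mu W^{-1}e-y\|,\qquad \theta_{op}=\tfrac12\|\nabla F(x)-A^Ty\|^2 .$$

The first result shows that a lower bound on the error is also a lower bound on these entries.

**Theorem 1** *Suppose that A2 and A3 hold. Then*

$$F(x)-F(x^*)\le \|y\|\,\theta_{feas}+\|w\|\,\theta_c+\|x-x^*\|\sqrt{2\theta_{op}}+m\mu. \tag{2}$$

*Proof.* Concavity gives $A(x-x^*)\le h(x)-h(x^*)\le h(x)$. By A2, the left-hand side of (2) is therefore at most $(\nabla F(x)-A^Ty)^T(x-x^*)+y^Th(x)$. Now use

$$y^Th(x)=m\mu-w^T(\mu W^{-1}e-y)-y^T(w-h(x)).\qquad\square$$

The next theorem collects the known rates against which the lower bounds will be measured.

**Theorem 2** *Suppose that $m=0$, that A1 and A2 hold, and that $N\ge2$.*

*(i) Gradient descent is an $(N,0)$-method with $F(x_N)-F(x^*)\le CLD^2/N$ and $\min_k\|\nabla F(x_k)\|\le CLD/N$.*

*(ii) There is an $(N,N)$-method with $F(x_N)-F(x^*)\le CLD^2N^{-2}\log^2N$ and $\min_k\|\nabla F(x_k)\|\le CLDN^{-3/2}\log N$.*

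*Proof.* A step $x_{k+1}=x_k-\nabla F(x_k)/L$ decreases $F$ by at least $\|\nabla F(x_k)\|^2/(2L)$. With A2 this gives

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\tfrac2L\big(F(x_{k+1})-F(x^*)\big).$$

Summing yields the error bound in (i). By [11], a deterministic method reaches error $LD^2/t$ with $O(\sqrt t\log t)$ function and gradient evaluations for $t\ge2$. This yields the error bound in (ii).

For the gradient bounds, spend the second half of the budget on gradient steps. Among $k$ such steps started at error $E$, one has gradient norm at most $\sqrt{2LE/k}$. $\square$

## THE HARD FUNCTIONS

A function of one variable with bounded second derivative can have slope $-q^{-1/2}$ at $q$ given points and still fall by only a constant in total. Derivatives at these points do not distinguish it from a linear function.

We arrange such apparent slopes in a binary tree, with one coordinate for each node. The left subtree of a node is used first. When it is used up, the slope of the node leads away from it, and the right subtree takes over at the end of that slope. When an objective value is requested, the tree is closed by a genuine slope and a new tree begins.

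The first lemma supplies cutoff functions whose bounds do not depend on the dimension.

**Lemma 1** *(i) Let $r>0$, let $q\ge1$ be an integer, and let $Z\subset R$ have at most $q$ elements. There is a smooth $\kappa:R\to[0,1]$ that equals $0$ on $(-\infty,2r]$, equals $1$ on $[3r,\infty)$, is constant near each point of $Z$, and satisfies $|\kappa'|\le C/r$ and $|\kappa''|\le Cq/r^2$.*

*(ii) Let $Z\subset R^k$ be finite and let $\delta>0$. There is a smooth $\beta:R^k\to[0,1]$ that equals $1$ near $Z$, vanishes at distance $\delta$ or more from $Z$, and satisfies $\|\nabla\beta\|\le C/\delta$ and $\|\nabla^2\beta\|\le C/\delta^2$.*

*Proof.* (i) Divide $[2r,3r]$ into $4q$ equal closed intervals. At least $2q$ of them miss $Z$. On each of $2q$ such intervals let $\kappa$ rise by $1/(2q)$ along a scaled copy of a fixed smooth step. Keep it constant elsewhere.

(ii) We use a special case of Wells' extension theorem [15]. If $|f(u)-f(v)|\le\frac\Lambda4\|u-v\|^2$ on a closed set $E\subset R^k$, then $f$ has an extension to $R^k$ whose gradient is $\Lambda$-Lipschitz and vanishes on $E$.

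Take $f=1$ within distance $\delta/4$ of $Z$, $f=0$ at distance $\delta/2$ or more, and $\Lambda=64/\delta^2$. Every point is within $\delta/4$ of $E$, so the gradient of the extension has norm at most $16/\delta$. Mollify with radius $\delta/8$, and compose with a fixed smooth step from $R$ onto $[0,1]$ that fixes $0$ and $1$. $\square$

**Indices.** Fix an integer $J\ge1$, an even integer $K\ge2$ and a number $M\ge J$, to be chosen after Lemma 3. Put $d=K2^J$. For $1\le i\le d$ define

$$q_i=\gcd(i,2^J),\qquad \delta_i=q_i^{-1/2},\qquad r_i=Mq_i^{1/2},\qquad I_i^-=\{l:\ i-q_i<l<i\}.$$

Note that $\delta_ir_i=M$ and $\delta_i\le1\le r_i$.

The multiples of $2^J$ are called *gates*, and the other indices are *inner*. All gates have the same $r_i$, denoted by $r$. *Stage* $s$, for $1\le s\le K$, consists of the indices $(s-1)2^J<i\le s2^J$. Its *exit* is the gate $s2^J$. If $s>1$, its *entrance* is the gate $(s-1)2^J$.

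The inner indices of a stage form a complete binary tree with $J$ levels. The children of $i$ are $i\pm q_i/2$ when $q_i>1$, and the subtree of $i$ is $I_i=\{l:|l-i|<q_i\}$. The *ancestors* of $i$ are its proper ancestors in this tree, together with the entrance and the exit of its stage. For each ancestor $a$, the set $I_i$ lies on one side of $a$, at distance less than $q_a$. The index $i-q_i$ is an ancestor unless it is zero.

**Profiles.** Fix a smooth nonincreasing function $\lambda$ that equals $1$ on $(-\infty,1]$ and $0$ on $[3/2,\infty)$. Fix a smooth $\omega\ge0$ with compact support in $(-1,1)$ and $\sum_{\nu\in\mathbb Z}\omega(\tau-\nu)=1$. Put

$$\Omega(\tau)=\int_{-\infty}^\tau\omega\in[0,1],\qquad \psi_i(\tau)=\delta_i\,\tau\,\lambda(2M|\tau|/\delta_i).$$

The function $\psi_i$ equals $\delta_i\tau$ near $0$ and is supported in $(-\delta_i,\delta_i)$. It satisfies

$$\psi_i'\le\delta_i,\qquad |\psi_i|\le\delta_i^2/M,\qquad |\psi_i'|\le C\delta_i,\qquad |\psi_i''|\le CM. \tag{3}$$

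**Terms.** Let points $z^1,\dots,z^d\in R^d$ be given one at a time, with

$$z^t_i=0\quad\text{for all } i\ge t. \tag{4}$$

For an inner index $i$ and a time $t$ with $i\le t<i+q_i$, define the *mask*

$$\chi_{i,t}(z)=\prod_{a>i}\lambda(z_a/r_a)\prod_{a<i}\kappa_{a,t}(z_a),$$

where $a$ runs over the ancestors of $i$. Here $\kappa_{a,t}$ is given by Lemma 1(i) with $r_a$, $q_a$ and $Z=\{z_a^l:a<l\le t\}$.

For any index $i$, let $\beta_i(z)$ be a function of the coordinates in $I_i^-$, given by Lemma 1(ii). We take $\delta=\delta_i$, and $Z$ consists of the projections of the points $z^l$, $l\in I_i^-$, onto these coordinates. If $q_i=1$, put $\beta_i=0$. Finally, let $\kappa$ be given by Lemma 1(i) with $r$, $q=1$ and $Z=\emptyset$.

At time $t$ the following terms are added.

1. For each inner $i$ with $i\le t<i+q_i$, and each integer $\nu$ with $|\nu-z_i^t/\delta_i|\le2$ that has not yet been used for $i$, add the *step*
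$$-\delta_i^2\,\Omega(z_i/\delta_i-\nu)\,\chi_{i,t}(z).$$
It is *owned* by $i$.

2. If $t$ is inner, add the *correction* $\psi_t(z_t)\beta_t(z)\chi_{t,t}(z)$. It is owned by $t$.

3. If $t$ is a gate, add the linear term $-\delta_tz_t$ and the correction $\psi_t(z_t)\hat\beta_t(z)$, where
$$\hat\beta_t(z)=1-\kappa(z_{t-2^J})\,(1-\beta_t(z)).$$
Both are owned by $t$. For the first gate, $\kappa(z_0)$ means $1$.

Let $\Psi_t$ be the sum of all terms added up to time $t$. It is determined by $z^1,\dots,z^t$. Put $\Psi=\Psi_d$.

The next lemma says that later terms do not change earlier answers.

**Lemma 2** *Near $z^l$, the function $\Psi_l$ depends only on $z_1,\dots,z_l$, and $\Psi-\Psi_l$ is constant. If $g>l$ is a gate, then $\Psi=\Psi_{g-1}$ near $z^l$.*

*Proof.* A coordinate $a>l$ enters $\Psi_l$ only through $\lambda(z_a/r_a)$, which equals $1$ near $z^l$ by (4).

Now let $t>l$. Every mask $\chi_{i,t}$ is constant near $z^l$. Indeed, an ancestor $a>i$ has $a>t$, so $z_a^l=0$. For an ancestor $a<i$, either $z_a^l=0$ or $z_a^l$ belongs to the set defining $\kappa_{a,t}$.

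Consider a step added at time $t$ and owned by $i<t$. Its integer $\nu$ is new, so $|\nu-z_i^l/\delta_i|>2$. For $l\ge i$ this follows from rule 1 at time $l$. For $l<i$ it follows from rule 1 at time $i$, since $z_i^l=z_i^i=0$. The step is therefore constant near $z^l$.

Next consider the five steps and the correction that an inner index $t$ receives at time $t$. If $l\le t-q_t$, their common mask vanishes near $z^l$, because of the ancestor $t-q_t$. Otherwise $l\in I_t^-$ and $\beta_t=1$ near $z^l$. Near $z_t=0$ the steps have total slope $-\delta_t$ before masking, and $\psi_t$ has slope $\delta_t$. So the sum is again constant near $z^l$.

If $t$ is a gate, then $\hat\beta_t=1$ near $z^l$. This is because $\kappa(z_{t-2^J})=0$ there if $l\le t-2^J$, and $\beta_t=1$ otherwise. The two terms owned by $t$ therefore cancel near $z^l$.

Finally, an inner index $i>g$ has an entrance $a\ge g>l$. Since $z_a^l=0$, its masks vanish near $z^l$. $\square$

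Write

$$\partial\Psi/\partial z_i=-p_i+\varepsilon_i,$$

where $-p_i$ is the derivative of the terms owned by $i$. Split $\varepsilon_i=\sum_s\varepsilon_i^s$ according to the stage of the owner. Let $R_s$ be the sum of the steps and corrections owned by indices of stage $s$. Thus

$$\Psi(z)=-\sum_{\text{gates } i}\delta_iz_i+\sum_sR_s(z).$$

Call a stage *live* at $z$ if its exit coordinate is at most $2r$ and its entrance coordinate, if there is one, is at least $2r$.

The following estimates hold because only one branch of each tree contributes at any point.

**Lemma 3** *There is an absolute constant $C_0\ge1$ such that, at every $z$:*

*(i) $0\le p_i\le C\delta_i$ for all $i$;*

*(ii) $|R_s|\le7J$, and $R_s$ vanishes near $z$ if the exit coordinate of stage $s$ exceeds $2r$;*

*(iii) $\sum_ir_i|\varepsilon_i^s|\le C_0J^2$, and $\varepsilon^s=0$ if stage $s$ is not live;*

*(iv) $\|\nabla^2\Psi\|\le CM$.*

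*Proof.* Let $i$ be inner. Its masks and $\beta_i$ do not depend on $z_i$, and its steps contribute a number in $[0,\delta_i]$ to $p_i$. The correction contributes only if $|z_i|<\delta_i$. In that range every step with nonzero slope was added at time $i$, so $p_i=\chi_{i,i}(\delta_i-\psi_i'\beta_i)$. For a gate, $p_i=\delta_i-\psi_i'\hat\beta_i$. Now (3) gives (i).

The terms owned by an inner index $i$ vanish near $z$ unless $z_a<2r_a$ for all ancestors $a>i$ and $z_a\ge2r_a$ for all ancestors $a<i$. In a given stage, the indices passing this test lie on one path from the root. There are at most $J$ of them, and none if the stage is not live.

Each of these indices owns at most $5q_i$ steps of size at most $1/q_i$, and one correction of size at most $1$. The correction of the exit has size at most $1$, and vanishes near $z$ if the exit coordinate exceeds $2r$. This proves (ii).

A mask has at most $J+1$ factors, and $|\partial\chi_{i,t}/\partial z_a|\le C/r_a$. Differentiating masks therefore contributes at most $CJ^2$ to the sum in (iii). Differentiating $\kappa$ in $\hat\beta$ contributes at most $C$.

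For the factors $\beta_i$, note that $\sum_{l\in I_i^-}q_l=\frac12q_i\log_2q_i\le Jq_i$. By the Cauchy–Schwarz inequality, each of the at most $J+1$ corrections contributes at most

$$\frac{\delta_i^2}{M}\cdot\frac C{\delta_i}\cdot M\sqrt{Jq_i}=C\sqrt J .$$

This gives the bound in (iii). If the stage is not live, its inner terms vanish near $z$. For its exit $i$, either $\psi_i=0$ or $\hat\beta_i=1$ near $z$. Hence $\varepsilon^s=0$.

The numbers $r_a$ grow geometrically along the ancestors, except that the two gates share the same value. Together with $|\kappa_{a,t}''|\le C/M^2$, this gives $\|\nabla\chi_{i,t}\|\le C$ and $\|\nabla^2\chi_{i,t}\|\le C$. At any point, at most two of the functions $\Omega(z_i/\delta_i-\nu)$ have a nonzero derivative.

By (3) and Lemma 1, the terms of one owner $i$ therefore have a Hessian of norm at most $C$, apart from the diagonal entry containing $\psi_i''$. These entries occupy different positions for different owners. Hence $\|\nabla^2R_s\|\le CJ+CM$. Each coordinate occurs in at most two of the $R_s$, and (iv) follows. $\square$

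From now on $M=16C_0J^2$. Call an index $i$ *steep* at $z$ if $z_i\le4r_i$ and $p_i\ge\delta_i$. The next lemma is the combinatorial part of the argument.

**Lemma 4** *If a stage is live at $z$, then its entrance, its exit or one of its inner indices is steep at $z$.*

*Proof.* We first prove the following claim. Let $i$ be inner and $t\in I_i$. Suppose that

$$|z_l-z_l^t|\le\delta_i\ \ (l\in I_i),\qquad z_a\le r_a\ \ (\text{ancestors } a>i),\qquad z_a\ge3r_a\ \ (\text{ancestors } a<i).$$

Then some index of $I_i$ is steep.

We use induction on $q_i$. The children of $i$ have a larger $\delta$ than $i$, and all masks of $i$ equal $1$ at $z$. There are three cases.

- Suppose that $t<i$. Then $z_i^t=0$, so $z_i\le\delta_i\le r_i$. Apply the claim to the left child.

- Suppose that $t\ge i$ and $z_i>4r_i$. Then $z_i^t\ne0$, so $t>i$. Apply the claim to the right child.

- Suppose that $t\ge i$ and $z_i\le4r_i$. Every $\nu$ with $|\nu-z_i/\delta_i|<1$ has been used by time $t$. Hence $p_i=\delta_i-\psi_i'(z_i)\beta_i(z)$. If the last product is zero, then $i$ is steep. Otherwise $|z_i|<\delta_i$, and in the coordinates of $I_i^-$ the point $z$ is within $\delta_i$ of some $z^l$ with $l\in I_i^-$. Apply the claim to the left child, with $l$ in place of $t$.

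If $q_i=1$, only the third case occurs and $\beta_i=0$. This proves the claim.

Now consider a live stage with exit $g$. If it has an entrance coordinate in $[2r,4r]$, then the entrance is steep. Otherwise $\hat\beta_g(z)=\beta_g(z)$, and $g$ is steep unless $\psi_g'(z_g)\beta_g(z)\neq0$. In that last case $|z_g|<\delta_g$, and in the inner coordinates of the stage $z$ is within $\delta_g$ of some $z^l$ with $l\in I_g^-$. The claim then applies to the root of the stage. $\square$

It remains to control large coordinates. Fix a smooth odd function $\pi$ that is concave and nondecreasing on $[0,\infty)$, equals $\tau$ on $[0,5]$, and equals a constant $\bar\pi\in[5,6]$ on $[6,\infty)$. Put

$$\pi_i(\tau)=r_i\pi(\tau/r_i),\qquad Q_i(\tau)=\max\{\pi_i(\tau)-\tau,\,0\}.$$

The function $Q_i$ is smooth and convex. It vanishes for $\tau\ge-5r_i$, and $Q_i'=\pi_i'-1$ for $\tau\le0$.

For $\xi\in R^d$ let $z_i=\pi_i(\xi_i)$, and define

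$$\Phi(\xi)=\Psi(z)+\sum_i\delta_iQ_i(\xi_i),\qquad \xi_i^*=Tr_i,\qquad T=60K. \tag{5}$$

We write $\mathcal Af(\xi)=\nabla f(\xi)^T(\xi-\xi^*)-f(\xi)+f(\xi^*)$. Star-convexity about $\xi^*$ is the inequality $\mathcal Af\ge0$.

**Lemma 5** *For any points satisfying (4), the function $\Phi$ has the following properties.*

*(i) $\|\nabla^2\Phi\|\le CJ^2$ and $\|\xi^*\|^2\le CK^32^JJ^5$.*

*(ii) The point $\xi^*$ is a global minimizer, and $\mathcal A\Phi\ge0$ everywhere. Moreover, $\mathcal A\Phi(\xi)\ge2KM$ if $\xi_d\le4r$.*

*(iii) If $\xi_i=0$ for all $i>d/2$, then $\Phi(\xi)-\Phi(\xi^*)\ge2KM$ and $\|\nabla\Phi(\xi)\|\ge\frac12\,2^{-J/2}$.*

*Proof.* Each coordinate occurs in at most two stages. Lemma 3 therefore gives

$$|\varepsilon_i|\le2C_0J^2/r_i=\delta_i/8. \tag{6}$$

In particular $|\partial\Psi/\partial z_i|\le C$. The chain rule and Lemma 3(iv) now give the Hessian bound. Also $\|\xi^*\|^2=T^2M^2\sum_iq_i=T^2M^2K2^{J-1}(J+2)$. This proves (i).

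All the $R_s$ and $Q_i$ vanish at the point corresponding to $\xi^*$. Writing $g(s)$ for the exit of stage $s$, we obtain

$$\Phi(\xi)-\Phi(\xi^*)=\sum_s\Big[M\big(\bar\pi-z_{g(s)}/r\big)+R_s(z)\Big]+\sum_i\delta_iQ_i(\xi_i). \tag{7}$$

By Lemma 3(ii) and $7J\le M$, each bracket lies in $[0,13M]$. It is at least $4M$ if $z_{g(s)}=0$. This proves that $\xi^*$ is a global minimizer, and gives the first bound in (iii).

Next write

$$-\partial\Phi/\partial\xi_i=\bar p_i-\pi_i'\varepsilon_i,\qquad \bar p_i=\pi_i'p_i-\delta_iQ_i'\ge0 .$$

If $i$ is steep, then $\bar p_i\ge\delta_i$. This follows from $\pi_i'=1$ when $0\le\xi_i\le4r_i$, and from $-Q_i'=1-\pi_i'$ when $\xi_i<0$.

Let $S$ be the number of steep indices. By Lemma 4 there are at most $2S$ live stages, so

$$\sum_ir_i|\varepsilon_i|\le2SC_0J^2=SM/8 .$$

We have $\bar p_i=0$ for $\xi_i\ge6r_i$, and $\pi_i'=0$ for $|\xi_i|\ge6r_i$. Convexity of $Q_i$ gives $\max\{-\xi_i,0\}\,\bar p_i\ge\delta_iQ_i(\xi_i)$. Since $T\ge12$, it follows that

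$$\begin{aligned}\nabla\Phi(\xi)^T(\xi-\xi^*)&=\sum_i(Tr_i-\xi_i)(\bar p_i-\pi_i'\varepsilon_i)\\&\ge\sum_i\delta_iQ_i(\xi_i)+\frac T2\sum_ir_i\bar p_i-2T\sum_ir_i|\varepsilon_i|\\&\ge\sum_i\delta_iQ_i(\xi_i)+\frac{TSM}4 .\end{aligned}$$

Comparing with (7), we obtain $\mathcal A\Phi(\xi)\ge15KM-13KM=2KM$ whenever $S\ge1$.

If some gate coordinate is at most $2r$, the first such gate is the exit of a live stage, so $S\ge1$. If $2r<\xi_d\le4r$, then $d$ is steep. Thus $S\ge1$ whenever $\xi_d\le4r$.

If $S=0$, all gate coordinates exceed $2r$. Near $\xi$, and also at $\xi^*$, the function $\Phi$ then agrees with

$$\sum_{\text{gates } i}\delta_i\,(Q_i-\pi_i)(\xi_i)+\sum_{\text{inner } i}\delta_iQ_i(\xi_i).$$

This function is convex, so $\mathcal A\Phi(\xi)\ge0$. This proves (ii).

Finally, in (iii) we have $\xi_d=0$, so some index $i$ is steep. By (6), $|\partial\Phi/\partial\xi_i|\ge\frac78\delta_i\ge\frac12\,2^{-J/2}$. $\square$

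## LOWER BOUNDS FOR DETERMINISTIC METHODS

We can now prove the main result.

**Theorem 3** *Let $N\ge1$, $0\le P\le N$, $n\ge25N$ and $L,D>0$, and put*

$$J=\Big\lceil\log_2\Big(1+\frac N{P+1}\Big)\Big\rceil .$$

*For every deterministic $(N,P)$-method there is a smooth $F:R^n\to R$ satisfying A1 and A2 such that, for all $k\le N$,*

$$F(x_k)-F(x^*)\ge\frac{c\,LD^2}{N(P+1)J^5},\qquad \|\nabla F(x_k)\|\ge\frac{c\,LD}{N\sqrt{P+1}\,J^{9/2}}. \tag{8}$$

*If $h$ satisfies A3, the first bound also holds for the right-hand side of (2) at $x_k$, for all $w>0$, $y\ge0$ and $\mu>0$.*

*Proof.* Take $K=4(P+1)$. The choice of $J$ gives

$$2^J-1\ge\frac N{P+1},\qquad 2^J\le\frac{6N}{P+1},\qquad d\le24N .$$

Let $L_0=CJ^2$ be the Hessian bound of Lemma 5, and let $D_0=\|\xi^*\|$. Neither depends on the points $z^t$. By rescaling the variable and the objective, we may assume that $L=L_0$ and $D=D_0$.

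We construct $F(x)=\Phi(U^Tx)$, where $U$ has orthonormal columns $u_1,\dots,u_d$ chosen one at a time. Each time $t=1,\dots,d$ is assigned a point $x^t$. This is the next point selected by the method, except that the preceding point is repeated in three situations:

- at gates;
- for the rest of a stage in which an objective value has been requested;
- after the method has stopped.

Given $x^t$, choose a unit vector $u_t$ orthogonal to $x^1,\dots,x^t$ and to $u_1,\dots,u_{t-1}$. This is possible because $n\ge N+d$. The vector $\xi^t=U^Tx^t$ has $\xi_i^t=0$ for $i\ge t$, and its other coordinates are already known. Put $z_i^t=\pi_i(\xi_i^t)$. Then (4) holds, and we add the terms for time $t$.

Each $Q_i$ vanishes near $0$. By Lemma 2, the germ of $\nabla F$ at $x^t$ is therefore determined by $\Psi_t$ and $u_1,\dots,u_t$. We return this germ.

If the method then asks for $F(x^t)$, we first complete the inner times of the current stage by repetition. By the last assertion of Lemma 2, the value $F(x^t)$ is then determined, and we return it. All answers are thus exact for the final function $F$.

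At most $P$ stages contain a request for a value. Any $P+1$ other stages have room for all $N$ points. The method therefore stops within the first $2P+1<K/2$ stages, and all its points satisfy $(U^Tx_k)_i=0$ for $i>d/2$.

By Lemma 5, $F$ satisfies A1 and A2 with $x^*=U\xi^*$, and

$$\frac{F(x_k)-F(x^*)}{L_0D_0^2}\ge\frac c{K^22^JJ^5},\qquad \frac{\|\nabla F(x_k)\|}{L_0D_0}\ge\frac c{K^{3/2}2^JJ^{9/2}} .$$

Since $K2^J\le24N$, this is (8). The last assertion follows from Theorem 1. $\square$

Thus, in the worst case, no deterministic acceptance rule or Hessian update based on derivatives alone improves on gradient descent by more than a power of $\log N$. To come within logarithmic factors of the accelerated rate, a deterministic method needs $P\ge N/\mathrm{polylog}(N)$ objective values.

The functions above have many minimizers. The last theorem shows that this is not the source of the difficulty when $P=0$.

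**Theorem 4** *Let $N\ge1$, $n\ge25N$ and $L,\eta,D>0$, and suppose that $L/\eta\ge CN\lceil\log_2(N+1)\rceil^5$ for a sufficiently large absolute constant $C$. For every deterministic $(N,0)$-method there is a smooth $\eta$-strongly star-convex $F$ satisfying A1, with a unique minimizer $x^*$ of norm $D$, such that for all $k\le N$*

$$\|x_k-x^*\|\ge D/\sqrt2,\qquad \|\nabla F(x_k)\|\ge\eta D/\sqrt2 .$$

*Proof.* Use the preceding construction with $P=0$, so that $K=4$ and $T=240$. The operator $\mathcal A$ is now taken in $R^n$ about $x^*=U\xi^*$. Put

$$v=\frac{x^Tx^*}{D_0^2},\qquad \xi_d=u_d^Tx,\qquad \ell(v)=10\,\pi(v/10),$$

$$G(x)=\|x\|^2+D_0^2-2D_0^2\,\kappa(\xi_d)\,\ell(v).$$

We take $F(x)=\Phi(U^Tx)+\eta_0G(x)$, with $\eta_0$ chosen below. Near every $x_k$ we have $G=\|x\|^2+D_0^2$, so the added term can be included in the answers. Near $x^*$ we have $G=\|x-x^*\|^2$. Direct calculation gives

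$$\mathcal AG=\|x-x^*\|^2+2D_0^2E,\qquad E=-1+\kappa\ell-\kappa\ell'\,(v-1)-\kappa'\ell\,(\xi_d-Tr).$$

We have $|\ell|\le60$ and $|\ell'(v)(v-1)|\le61$. Hence $|E|\le C_1$ for an absolute constant $C_1$. Choose $\eta_0=4M/(C_1D_0^2)$.

Suppose first that $\xi_d\le3r$. Lemma 5 gives $\mathcal A\Phi\ge8M=2C_1\eta_0D_0^2$, so $\mathcal AF\ge\eta_0\|x-x^*\|^2$.

Suppose next that $\xi_d>3r$. Then $\kappa=1$ and $\kappa'=0$. If $|v|\le50$, then $E=0$. If $|v|>50$, then $E\ge-122$ and $\|x-x^*\|\ge49D_0$. In both cases $\mathcal AG\ge\frac12\|x-x^*\|^2$.

Therefore $\mathcal AF\ge\frac{\eta_0}2\|x-x^*\|^2$ everywhere. Since $\nabla F(x^*)=0$, integration along rays gives $F(x)-F(x^*)\ge\frac{\eta_0}2\|x-x^*\|^2$. So $x^*$ is the unique minimizer, $F$ is $\eta_0$-strongly star-convex, and $\|\nabla F(x)\|\ge\eta_0\|x-x^*\|$.

The Hessian of $\eta_0G$ has norm at most $CM$. The ratio of the Lipschitz constant of $\nabla F$ to $\eta_0$ is thus at most $CD_0^2\le CNJ^5$.

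The coordinates $i>d/2$ carry half of $\|\xi^*\|^2$, and they vanish at every $x_k$. Hence $\|x_k-x^*\|\ge D_0/\sqrt2$. Rescaling completes the proof. $\square$

## COMPARISON WITH ATTAINABLE RATES

The table combines Theorems 2 and 3 for $m=0$, $N\ge2$ and $n\ge25N$. Absolute constants are omitted.

| | $(F-F(x^*))/(LD^2)$ | $\lVert\nabla F\rVert/(LD)$ |
|---|---|---|
| No objective values, lower bound | $N^{-1}\log^{-5}N$ | $N^{-1}\log^{-9/2}N$ |
| No objective values, attained | $N^{-1}$ | $N^{-1}$ |
| All objective values, lower bound | $N^{-2}$ | $N^{-3/2}$ |
| All objective values, attained | $N^{-2}\log^2N$ | $N^{-3/2}\log N$ |

The lower bound $N^{-2}$ is classical [14]. The lower bound $N^{-3/2}$ is the case $P=N$ of (8). It shows that the gradient rate obtained from [11] is nearly optimal.

For strongly star-convex functions, put $t=L/\eta\ge2$. The method of [11] reduces the error by a factor $f\ge2$ in $O(\sqrt t\,\log t\,\log f)$ function and gradient evaluations. It therefore finds a point with $\|\nabla F\|<\eta D/\sqrt2$ in $O(\sqrt t\log^2t)$ evaluations. By Theorem 4, the same task in high dimension requires $\Omega(t/\log^5t)$ evaluations if only derivatives are used and the method is deterministic.

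## CONCLUSIONS

On smooth star-convex problems in high dimension, a deterministic method that never evaluates the objective needs nearly the square of the number of evaluations that would otherwise reach a given error. This covers filters built only from feasibility, centrality and optimality residuals, even with exact derivatives of every order.

The result has three limits. It concerns deterministic methods, and by [12] this restriction cannot be removed. The dimension grows linearly with $N$. Only the Lipschitz constant of the gradient is controlled, not those of higher derivatives. We have not determined whether the logarithmic factors are necessary, or whether (8) is attained for intermediate values of $P$.
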